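# Every Inexact Separable Tightening of the Potts LP Relaxation Is as Hard as Any Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner reduced linear programming in linear time to the basic LP relaxation of the three-label Potts problem. We extend their theorem to tighter relaxations. Consider a compact relaxation that lies between the marginal polytope and the local marginal polytope and is given by polynomial (e.g., linear or semidefinite) constraints. Suppose that it is *separable*, meaning that it constrains two graphs sharing a single vertex independently. We prove that, unless it solves every Potts instance exactly, linear programming reduces to it in linear time, with three labels, bounded degrees and bounded integer costs. The constants depend on the relaxation. The theorem covers the cycle relaxation and every fixed level of the Sherali–Adams, Lovász–Schrijver and Lasserre hierarchies. Without assuming separability or inexactness, we obtain a quadratic-time reduction from deciding linear feasibility.

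**Index Terms**—MAP inference, Potts model, uniform metric labeling, linear programming relaxation, marginal polytope, Sherali–Adams hierarchy, Lasserre hierarchy, universality

## 1 Introduction

The *Potts labeling problem* asks for labels on the vertices of a graph that minimize a sum of unary costs and of penalties for edges whose ends receive different labels. It is a basic model of MAP inference and is NP-hard already for three labels. Its standard linear programming (LP) relaxation replaces the convex hull of all labelings, the marginal polytope, by the local marginal polytope [1], [2].

Průša and Werner showed that every linear program reduces in linear time to this relaxation, first for general pairwise costs [3] and then for Potts costs with three labels [4]. Nearly linear-time reductions are now known for the usual LP relaxations of many other NP-hard problems [5] and for two-commodity flow [6]. Each of these reductions is designed for one particular linear program.

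When the standard relaxation is too weak, it is *tightened*. One adds consistency constraints on cycles or small clusters [7], or moves up the hierarchy of Sherali and Adams [8], Lovász and Schrijver [9], or Lasserre [10]. Hardness does not automatically pass to a tighter relaxation, whose solution need not reveal a solution of the weaker one. In fact, an instance that represents a polytope with a fractional vertex in the manner of [4] stops representing it one Sherali–Adams level higher (Proposition 13). This leaves open whether some tightening escapes the hardness result.

We show that none does within a broad class. Our structural assumption is *separability*: if a graph consists of two parts with one common vertex, the relaxation constrains each part separately. For every separable semialgebraic tightening that is inexact on at least one Potts instance, linear programming reduces to it in linear time (Theorem 7). The main theorem of [4] is the case of the weakest relaxation in the class. A separable tightening represents all rational polytopes if and only if it is inexact (Theorem 9). The assumptions hold for cycles, for 2-connected clusters of bounded size, and for each fixed level of the three hierarchies (Theorem 12). We also treat approximate solutions (Theorem 14), two-label problems with triangle constraints (Theorem 15) and, in quadratic time, arbitrary tightenings (Theorem 16).

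The proof uses no description of the relaxation. From an instance on which the relaxation fails, we derive an instance in which one pseudomarginal is forced to a value $p\in(0,1)$. The number $p$ is not under our control and may be irrational. We then show that prescribing the value $p$ for some marginals of a true probability distribution suffices to express any linear system. No tightening can exclude a true distribution, and separability lets us combine it with copies of the failing instance.

## 2 Relaxations of Min-Sum Problem

Fix a label set $K=\{1,\dots,|K|\}$. Except in Section 5.5, we assume $|K|\ge3$. Given a graph $G=(V,E)$, whose vertices are called *objects*, the pairwise min-sum problem is

$$\min_{\mathbf k\in K^V}\Big(\sum_{u\in V}g_u(k_u)+\sum_{\{u,v\}\in E}g_{uv}(k_u,k_v)\Big).\tag{1}$$

It is a *Potts instance* if $g_{uv}(k,\ell)=h_{uv}[\![k\ne\ell]\!]$ with $h_{uv}\ge0$. Here $[\![\cdot]\!]$ is 1 for a true statement and 0 for a false one.

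The *local marginal polytope* $\Lambda(G)$ consists of the non-negative vectors $\mu$, with components $\mu_u(k)$ and $\mu_{uv}(k,\ell)=\mu_{vu}(\ell,k)$ called *pseudomarginals*, such that

$$\sum_{\ell}\mu_{uv}(k,\ell)=\mu_u(k),\qquad\sum_k\mu_u(k)=1.\tag{2}$$

We identify labelings with the integral points of $\Lambda(G)$. By (2), $\mu$ is integral as soon as its unary part is. The convex hull of the labelings is the *marginal polytope* $M(G)$. Its points are the vectors of marginals of probability distributions on $K^V$, and (1) is the minimum of $\langle g,\mu\rangle$ over $M(G)$. For a subgraph $H$, we write $\mu|_H$ for the corresponding subvector.

A *tightening* $R$ assigns to each graph $G$, compatibly with graph isomorphisms, a compact semialgebraic set $R(G)$ such that

$$M(G)\subseteq R(G)\subseteq\Lambda(G).\tag{3}$$

A set is semialgebraic if it is a finite Boolean combination of solution sets of polynomial inequalities. This includes projections of the feasible sets of linear and semidefinite programs. Convexity is not required. The *$R$-relaxation* of (1) is

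$$\min_{\mu\in R(G)}\langle g,\mu\rangle.\tag{4}$$

We use two properties of tightenings.

- $R$ is *separable* if, whenever $G$ is the union of two graphs $G_1,G_2$ with exactly one common object,
$$\mu\in R(G)\iff\mu|_{G_1}\in R(G_1)\ \text{ and }\ \mu|_{G_2}\in R(G_2).\tag{5}$$
- $R$ is *inexact* if (4) is smaller than (1) for some Potts instance with integer costs. Otherwise it is *exact*.

Throughout, $R$ and $K$ are fixed, and constants may depend on both.

## 3 Input Polyhedron

The input of our reduction is a polyhedron

$$P=\{\,x\in\mathbb R^n\mid Ax=b,\ x\ge0\,\}\tag{6}$$

with rational data. We assume that no row of $[A\ b]$ and no column of $A$ is zero. The *size* $N$ is the total bit length of the numerators and denominators of the non-zero entries. As in [4], indices are not counted in the size, and we charge unit time for handling an index. Writing indices in binary adds a logarithmic factor.

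A *normal system* consists of equations

$$y_i=1,\qquad y_i=y_j,\qquad y_i+y_j=y_k\tag{7}$$

in variables $y\in[0,1]^s$, where the variables within an equation are distinct and every variable occurs in at most three equations. The following preprocessing is essentially that of [4], [5], with the binary expansion idea also used in [11]. We include a proof for completeness.

**Lemma 1.** *In time $O(N)$ one can construct a normal system whose solution set $Q\subseteq[0,1]^s$ has the following property. The image of $Q$ under $y\mapsto4^N(y_1,\dots,y_n)$ is contained in $P$ and contains every vertex of $P$. In particular, $Q\neq\emptyset$ if and only if $P\ne\emptyset$, and the image equals $P$ if $P$ is bounded.*

*Proof.* Put $a_{i0}=-b_i$ and write each non-zero $a_{ij}$ as $\pm\alpha_{ij}/\beta_{ij}$ with positive integers $\alpha_{ij},\beta_{ij}$. Let $N_i$ be the size of row $i$. Multiplying this row by $\prod_j\beta_{ij}$ gives an integer row of $\ell_1$-norm at most $\prod_j(\alpha_{ij}+\beta_{ij})\le2^{N_i}$. All subdeterminants of the resulting matrix are therefore at most $2^N$ in absolute value. By Cramer's rule, the vertices of $P$ lie in $[0,2^N]^n$.

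Start with a variable equal to 1 and halve it $2N$ times by equations $y'+y'=y$. This gives a variable $y_0=4^{-N}$. An equation $z+z=z$ gives a zero variable. For each non-zero $a_{ij}$, introduce $y_{ij}$ and impose

$$\beta_{ij}y_{ij}=\alpha_{ij}y_j.$$

Both sides are computed by doubling and adding, with at most two additions per bit. For each row $i$, impose

$$\sum_{j:\,a_{ij}>0}y_{ij}=\sum_{j:\,a_{ij}<0}y_{ij},$$

accumulating both sums from $z$. These $O(N)$ equations express $A(y_1,\dots,y_n)=4^{-N}b$.

Suppose that $4^N(y_1,\dots,y_n)$ is a vertex of $P$. Then $y_0,\dots,y_n\le2^{-N}$. Every auxiliary variable of row $i$ is non-negative and at most $\sum_j\alpha_{ij}y_j\le1$. Hence the vertex comes from a solution in the unit cube.

Finally, give each occurrence of a variable its own copy, and join the copies by a chain of equalities. The system is now normal. The last claims follow because $Q$ is convex and a non-empty polyhedron (6) has a vertex. □

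**Lemma 2.** *If a normal system has no solution in $[0,1]^s$, then every $y\in[0,1]^s$ violates one of its equations by at least $4^{-s-1}$.*

*Proof.* Minimizing the largest violation is a linear program in $s+1$ variables with integer data, whose coefficient rows have $\ell_1$-norm at most 4. Its optimum is positive and is attained at a vertex. By Cramer's rule, the optimum is a fraction with denominator at most $4^{s+1}$. □

## 4 Encoding by Potts Problem

We use two kinds of building blocks. Those of Section 4.1 are the same for all tightenings. The block of Section 4.2 depends on $R$. Instances are *glued* by identifying objects and adding their unary costs.

### 4.1 Gadgets

A *gadget* is a Potts instance with integer costs whose objective is non-negative on the local marginal polytope. A point of this polytope *satisfies* the gadget if its cost is zero. A point satisfies several glued gadgets exactly when it satisfies each of them.

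Some objects serve as *bits*, with label 1 standing for the value 1 and label 2 for the value 0. For a bit $u$ we write $y_u=\mu_u(1)$. A gadget *implements* a linear equation in the variables $y_u$ if

1. the equation holds at every point that satisfies the gadget, and
2. every 0/1 solution of the equation extends to a labeling that satisfies the gadget.

The following gadgets use the reparameterization technique of [4].

**Fix.** The unary costs $[\![k\ne1]\!]$ and $[\![k\ne2]\!]$ implement $y_u=1$ and $y_u=0$, respectively.

**Merge.** Let $a\ne b$ be labels and put $\varphi(k)=[\![k=a]\!]-[\![k=b]\!]$. Take one edge $\{u,v\}$ with

$$h_{uv}=2,\qquad g_u(k)=-\varphi(k),\qquad g_v(\ell)=\varphi(\ell)+[\![\ell=a]\!].$$

By (2), the objective equals $\sum_{k,\ell}f(k,\ell)\mu_{uv}(k,\ell)$, where

$$f(k,\ell)=2[\![k\ne\ell]\!]-\varphi(k)+\varphi(\ell)+[\![\ell=a]\!].$$

We have $f\ge0$, with equality exactly when $k=\ell\ne a$ or $(k,\ell)=(a,b)$. Consider the map that sends $a$ to $b$ and fixes the other labels. The satisfying labelings are those in which this map takes the label of $u$ to that of $v$. At any satisfying point, it takes the distribution $\mu_u$ to $\mu_v$.

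**Test.** For a non-empty proper subset $S\subset K$, consider the map that sends $S$ to 1 and $K\setminus S$ to 2. It is a composition of merges, as follows. First merge $S$ into some $a\in S$ and its complement into some $b\notin S$. A further merge can move either of these two labels to an unused label. If $b=1$, move $b$ to a third label. Then move $a$ to 1 and $b$ to 2, where necessary.

The corresponding path of Merge gadgets is called $\mathrm{Test}_S(u,v)$. At a satisfying point, $\mu_v$ is supported on $\{1,2\}$ and $y_v=\sum_{k\in S}\mu_u(k)$. Every label of $u$ extends to a satisfying labeling of the path.

**Add.** For distinct bits $u,v,w$, take a new object $z$ and glue $\mathrm{Test}_{\{1\}}(z,u)$, $\mathrm{Test}_{\{2\}}(z,v)$ and $\mathrm{Test}_{\{1,2\}}(z,w)$. This implements $y_u+y_v=y_w$. The 0/1 solutions $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$ arise from the labels 1, 2 and 3 of $z$.

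**Lemma 3.** *For $r,t\ge2$, the equation*

$$y_{u_1}+\dots+y_{u_r}=y_{v_1}+\dots+y_{v_t},\tag{8}$$

*in which bits may repeat, is implemented by a gadget of size $O(rt)$.*

*Proof.* Introduce bits $z_{ij}$ and impose $\sum_jy_{z_{ij}}=y_{u_i}$ and $\sum_iy_{z_{ij}}=y_{v_j}$ by Add gadgets, using new bits for the partial sums. These equations imply (8).

Given a 0/1 solution of (8), match the terms equal to 1 on the left with those on the right. Give $z_{ij}$ the value 1 exactly for the matched pairs. All partial sums are then 0 or 1, so the assignment extends to every Add gadget. □

### 4.2 Coins

A *coin* for $R$ is a Potts instance with integer costs, together with an object $c$ called its *root* and a real number $p\in(0,1)$, such that every optimal solution of its $R$-relaxation has

$$\mu_c=(p,\,1-p,\,0,\dots,0).\tag{9}$$

**Example 1.** Let $R=\Lambda$ and $|K|=3$. Glue $\mathrm{Test}_{\{1\}}(z,c)$ and $\mathrm{Test}_{\{2\}}(z,c)$, and add the cost $[\![k=3]\!]$ at $z$. The optimal value is zero, and it forces $\mu_z=\mu_c=(\frac12,\frac12,0)$. This is a coin with $p=\frac12$. No labeling has cost zero, so $\Lambda$ is inexact.

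**Lemma 4.** *Every separable inexact tightening has a coin.*

*Proof.* Take a Potts instance with graph $H$ and integer costs $g$ for which (4) is smaller than (1). Write $\hat\mu$ for the unary part of $\mu$. For a vector $\theta$ of additional unary costs, put

$$F(\theta)=\min_{\mu\in R(H)}\big(\langle g,\mu\rangle+\langle\theta,\hat\mu\rangle\big).$$

Both $F$ and the analogous minimum over $M(H)$ are continuous. So the gap between them persists on an open neighborhood $U$ of zero.

The function $F$ is finite and concave, hence differentiable outside a set $Z$ of measure zero [12, Theorem 25.5]. By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic [13]. Thus $Z$ is semialgebraic. Having measure zero, it lies in the zero set of a non-zero polynomial. Therefore $U\setminus Z$ contains a rational point $\theta$.

Let $\mu$ be any minimizer at $\theta$. For all $\theta'$,

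$$F(\theta')\le F(\theta)+\langle\theta'-\theta,\hat\mu\rangle,$$

so $\hat\mu=\nabla F(\theta)$. All minimizers thus have the same unary part. It is not integral, since otherwise $\mu$ would be a labeling and there would be no gap. Choose an object $u$ and a label $a$ with $p=\mu_u(a)\in(0,1)$, and multiply the perturbed costs by a positive integer to make them integral.

Now attach a new path $T=\mathrm{Test}_{\{a\}}(u,c)$. By (5) and the non-negativity of gadget costs, the optimal value does not decrease. To see that it does not increase, draw a label of $u$ from $\mu_u$ and extend it to a satisfying labeling of $T$. The marginals form a point of $M(T)\subseteq R(T)$ of cost zero. By (5), this point and $\mu$ together form a point of $R(H\cup T)$.

Consequently, every optimum on $H\cup T$ is optimal on $H$ and satisfies $T$. This gives (9). □

### 4.3 Encoding

Let $R$ be separable and inexact. Fix a coin, let $\gamma$ be the optimal value of its $R$-relaxation, and put

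$$q=\Big\lceil\frac1{\min\{p,1-p\}}\Big\rceil\ge2.$$

The coin and $q$ are constants built into the algorithm. Given a normal system, the algorithm proceeds as follows.

1. Create a bit $j$ for each variable $y_j$. Implement the equations $y_i=1$ by Fix.
2. Write each remaining equation as $D(y)=0$, where $D(y)$ is $y_i-y_j$ or $y_i+y_j-y_k$. For this equation, create new bits $c_1,\dots,c_q,c'_1,\dots,c'_q$ and use Lemma 3 to implement
$$D(y)+\sum_{l=1}^qy_{c_l}=\sum_{l=1}^qy_{c'_l}.\tag{10}$$
3. Identify each bit $c_l$ and $c'_l$ from Step 2 with the root of its own copy of the coin.

Let $G_0$ be the graph after Step 2, let $(G,g)$ be the final instance, and let $\kappa$ be the number of coins. Each equation contributes a constant number of objects, and each variable occurs in at most three equations. Hence the algorithm runs in linear time, and all degrees and costs are bounded by a constant.

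**Lemma 5.** *Every $\mu\in R(G)$ has $\langle g,\mu\rangle\ge\kappa\gamma$. Moreover, the solution set of the normal system is*

$$Q=\{\,(\mu_1(1),\dots,\mu_s(1))\mid\mu\in R(G),\ \langle g,\mu\rangle=\kappa\gamma\,\}.\tag{11}$$

*Proof.* Let $\mu\in R(G)$. By (3), each gadget has non-negative cost. Each coin meets the rest of the graph only in its root, so by (5) its cost is at least $\gamma$. This proves the inequality.

If equality holds, then all gadgets are satisfied and all coins are optimal. By (9), both sums in (10) equal $qp$, so $D(y)=0$. This proves the inclusion $\supseteq$ in (11).

Conversely, let $y\in Q$. We construct a random labeling of $G_0$. Give the bits $1,\dots,s$ independent values $B_j\in\{0,1\}$ with $\mathbb E B_j=y_j$. The Fix gadgets are satisfied with probability one.

Consider an equation from Step 2 and put $\Delta=D(B)$. Then $\Delta\in\{-1,0,1,2\}$ and $\mathbb E\Delta=D(y)=0$. Therefore

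$$\mathbb E\max\{\Delta,0\}=\mathbb E\max\{-\Delta,0\}=:\beta\le1.$$

Given $B$, choose a uniformly random set $J\subseteq\{1,\dots,q\}$ of size $|\Delta|$. Also draw an independent bit $T$ with a mean $\tau$ to be determined. Give the pair $(c_l,c'_l)$ the values

$$(C_l,C'_l)=\begin{cases}(0,1)&\text{if }l\in J\text{ and }\Delta>0,\\(1,0)&\text{if }l\in J\text{ and }\Delta<0,\\(T,T)&\text{if }l\notin J.\end{cases}$$

Then $\Delta+\sum_lC_l=\sum_lC'_l$ in every outcome. For a fixed $l$, each of the first two cases has probability $\varepsilon=\beta/q$. Hence

$$\mathbb EC_l=\mathbb EC'_l=\varepsilon+(1-2\varepsilon)\tau.$$

By the choice of $q$, we have $\varepsilon\le p\le1-\varepsilon$. We can thus choose $\tau\in[0,1]$ so that all these means equal $p$.

Do this for every equation from Step 2. Each outcome is a 0/1 solution of all the equations (10), so by Lemma 3 it extends to a labeling of $G_0$ of cost zero. The marginals of this random labeling form a point

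$$\mu^0\in M(G_0)\subseteq R(G_0).$$

This point has cost zero, has $\mu^0_j(1)=y_j$, and has the value (9) at every root. It therefore agrees at each root with an optimal solution of the coin. Attaching these solutions one at a time and applying (5), we obtain a point of $R(G)$ of cost $\kappa\gamma$. □

## 5 Obtained Reductions

We now draw the consequences of Lemma 5 and check its assumptions for the common relaxations.

### 5.1 Reduction from Linear Feasibility and Linear Programming

**Theorem 6.** *Let $|K|\ge3$ and let $R$ be a separable inexact tightening. There is a real constant $\gamma$ with the following property. From a polyhedron $P$ of the form (6) and size $N$, one can construct in time $O(N)$ an integer $\kappa$ and a Potts instance with bounded degrees and bounded integer costs such that:*

1. *The optimal value of the $R$-relaxation is at least $\kappa\gamma$, with equality if and only if $P\ne\emptyset$.*
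2. *If $P\ne\emptyset$, the map $\pi(\mu)=4^N(\mu_1(1),\dots,\mu_n(1))$ sends every optimal solution to a point of $P$.*
3. *If $P$ is non-empty and bounded, $\pi$ maps the set of optimal solutions onto $P$.*

*Proof.* Apply Lemma 5 to the normal system of Lemma 1. The minimum is attained because $R(G)$ is compact. □

Our main result follows.

**Theorem 7.** *Let $|K|\ge3$ and let $R$ be a separable inexact tightening. Linear programming reduces in linear time to the $R$-relaxation of the Potts problem with label set $K$, bounded degrees and bounded integer costs.*

*Proof.* We use LP duality as in [4, Lemma 3]. The optimal solutions of $\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0\}$ are the $x$-parts of the non-negative solutions of

$$Ax=b,\qquad A^T(w^+-w^-)+z=c,\qquad\langle c,x\rangle=\langle b,w^+-w^-\rangle.$$

This system has linear size, and Theorem 6 applies to it. If it has no solution, applying Theorem 6 to the primal constraints distinguishes an infeasible program from an unbounded one. □

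### 5.2 Polyhedral Interpretation

Call $R$ *universal* if every non-empty polytope (6) is, up to scale, the projection onto some unary pseudomarginals of the optimal set of (4), for some Potts instance with integer costs. If $R(G)$ is convex, such an optimal set is a face of $R(G)$.

**Lemma 8.** *Let $R$ be exact. For every Potts instance with integer costs, the unary parts of the optimal solutions of (4) form the convex hull of the unary parts of the optimal labelings.*

*Proof.* One inclusion follows from (3) and exactness. Suppose that an optimal $\mu$ has its unary part outside this convex hull. Then some integer unary cost vector $\theta$ has a smaller value at $\mu$ than at every optimal labeling. For a large integer $W$, the labelings that are optimal for $Wg+\theta$ are also optimal for $g$. So $\mu$ has a smaller value of $Wg+\theta$ than every labeling, contrary to exactness. □

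**Theorem 9.** *For $|K|\ge3$, a separable tightening is universal if and only if it is inexact.*

*Proof.* If it is inexact, apply Theorem 6. If it is exact, all the projections in question have 0/1 vertices by Lemma 8. No scaling of such a set equals $\{(1,2)\}$. □

### 5.3 Reduction to Standard Hierarchies

We consider the following tightenings.

**Clusters.** Let $\mathcal H$ be a class of 2-connected graphs. The set $R_{\mathcal H}(G)$ consists of the points $\mu\in\Lambda(G)$ such that $\mu|_H\in M(H)$ for every subgraph $H$ isomorphic to a member of $\mathcal H$. The class of all cycles gives the *cycle relaxation*.

**Sherali–Adams and Lasserre.** A *monomial* of degree $d$ is a product of indicators $[\![k_u=\ell_u]\!]$ over $d$ distinct objects. Let $\mathcal F_d(V)$ be the span of the monomials of degree at most $d$. A *signed distribution* is a function $\nu\colon K^V\to\mathbb R$ with sum 1, and we write $\nu(f)=\sum_{\mathbf k}\nu(\mathbf k)f(\mathbf k)$. Both hierarchies require $\mu\in\Lambda(G)$ to be the vector of marginals of a signed distribution $\nu$.

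- For $\mathrm{SA}_r$, $r\ge2$, the marginal of $\nu$ on every set of at most $r$ objects must be non-negative.
- For $\mathrm{Las}_d$, $d\ge1$, we require $\nu(f^2)\ge0$ for every $f\in\mathcal F_d(V)$.

Only the values of $\nu$ on $\mathcal F_r(V)$ or $\mathcal F_{2d}(V)$ matter, and every linear functional on these spaces extends to all functions. So these are the usual linear and semidefinite programs of polynomial size. We have $\mathrm{SA}_2=\Lambda$, since non-adjacent pairs can be given product marginals.

The set $\mathrm{Las}_d(G)$ is compact. Indeed, a monomial $e$ of degree at most $d$ has $0\le\nu(e)\le1$, because $e$ and $1-e$ equal their squares. The Cauchy–Schwarz inequality then bounds $\nu$ on all monomials of degree at most $2d$.

**Lovász–Schrijver.** For a convex tightening $R$, let

$$\widetilde R(G)=\{\,(\lambda,\lambda\mu)\mid\lambda\ge0,\ \mu\in R(G)\,\},$$

where the new coordinate has index 0. A vector $\mu$ belongs to $\mathsf N(R)(G)$ if some symmetric matrix $Y$ satisfies

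$$Ye_0=\operatorname{diag}Y=(1,\mu),\qquad Ye_j,\ Y(e_0-e_j)\in\widetilde R(G)\quad\text{for all }j\ne0.$$

Here $e_j$ are the unit vectors. For $\mathsf N_+(R)$, the matrix must also be positive semidefinite. Both operators yield convex tightenings. The hierarchies consist of the iterates $\mathsf N^r(\Lambda)$ and $\mathsf N_+^r(\Lambda)$.

**Lemma 10.** *The tightenings $\Lambda$, $R_{\mathcal H}$, $\mathrm{SA}_r$ and $\mathrm{Las}_d$ are separable. If $R$ is convex and separable, so are $\mathsf N(R)$ and $\mathsf N_+(R)$.*

*Proof.* Let $G_1,G_2$ have object sets $V_1,V_2$ with $V_1\cap V_2=\{o\}$. Every edge and every 2-connected subgraph of $G$ lies in $G_1$ or in $G_2$. This settles $\Lambda$ and $R_{\mathcal H}$.

In the other cases, the forward implication in (5) follows by taking marginals of $\nu$ or principal submatrices of $Y$. For the converse, we may assume that $\lambda_\ell:=\mu_o(\ell)>0$ for all $\ell$. Indeed, the sets are closed and convex, so we can mix $\mu$ with the marginals of the uniform distribution and pass to the limit.

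*Sherali–Adams.* Given witnesses $\nu_1,\nu_2$ for the two parts, put

$$\nu(\mathbf k)=\nu_1(\mathbf k|_{V_1})\,\nu_2(\mathbf k|_{V_2})/\lambda_{k_o}.\tag{12}$$

The marginal of $\nu$ on $V_i$ is $\nu_i$. Let $S$ be a set of at most $r$ objects contained in neither $V_i$. Each set $(S\cap V_i)\cup\{o\}$ has at most $r$ elements. By (12), the marginal of $\nu$ on $S\cup\{o\}$ is a product of non-negative factors. Hence the marginal on $S$ is non-negative.

*Lasserre.* Use (12) again. Put $\chi_\ell=[\![k_o=\ell]\!]$. For a function $f$ on $K^{V_i}$, let

$$E_\ell f=\nu_i(\chi_\ell f)/\lambda_\ell,\qquad\bar f=\sum_\ell\chi_\ell E_\ell f.$$

Call $f$ *centered* if $\bar f=0$. The function $f-\bar f$ is always centered. For functions $f_1,f_2$ on the respective parts, (12) gives

$$\nu(f_1f_2)=\sum_\ell\lambda_\ell(E_\ell f_1)(E_\ell f_2).\tag{13}$$

A monomial of degree at most $d$ that is confined to neither part can exist only if $d\ge2$. It is then a product $ab$ with $a\in\mathcal F_{d-1}(V_1)$ and $b\in\mathcal F_{d-1}(V_2)$, and

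$$ab=(a-\bar a)(b-\bar b)+a\bar b+\bar a(b-\bar b).$$

The last two terms lie in $\mathcal F_d(V_1)$ and $\mathcal F_d(V_2)$. Thus every $f\in\mathcal F_d(V)$ can be written as

$$f=f_1+f_2+\sum_ta_tb_t,$$

where $f_i\in\mathcal F_d(V_i)$, and $a_t\in\mathcal F_{d-1}(V_1)$ and $b_t\in\mathcal F_{d-1}(V_2)$ are centered. Moving $\bar f_2$ into $f_1$, we may also assume that $f_2$ is centered. By (13), the cross terms between the three summands vanish, and

$$\nu(f^2)=\nu_1(f_1^2)+\nu_2(f_2^2)+\sum_\ell\lambda_\ell\sum_{t,t'}E_\ell(a_ta_{t'})\,E_\ell(b_tb_{t'}).$$

The matrix with entries $E_\ell(a_ta_{t'})=\nu_1\big((\chi_\ell a_t)(\chi_\ell a_{t'})\big)/\lambda_\ell$ is positive semidefinite, since $\chi_\ell a_t\in\mathcal F_d(V_1)$. The same holds for the functions $b_t$. The inner product of two positive semidefinite matrices is non-negative, so $\nu(f^2)\ge0$.

*Lovász–Schrijver.* Let $Y^1,Y^2$ be witnesses with index sets $I_1,I_2$. The common indices are 0 and the pairs $(o,\ell)$. Let $w^i_\ell$ be column $(o,\ell)$ of $Y^i$.

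Every column of $Y^i$ lies in the cone over $\Lambda(G_i)$, so symmetry gives $\sum_\ell w^i_\ell=Y^ie_0$. The vector $w^i_\ell$ has the entry $\lambda_\ell$ at 0 and at $(o,\ell)$, and hence zero at the other common indices. So $w^1_\ell$ and $w^2_\ell$ agree there and combine into one vector $w_\ell$. Define

$$Z^i=Y^i-\sum_\ell\frac{w^i_\ell(w^i_\ell)^T}{\lambda_\ell},\qquad Y=\sum_\ell\frac{w_\ell w_\ell^T}{\lambda_\ell}+Z^1+Z^2,$$

where $Z^1,Z^2$ are padded with zeros. The rows and columns of $Z^i$ with common indices vanish. Thus the submatrix of $Y$ on $I_i$ is $Y^i$, and $Ye_0=\operatorname{diag}Y=(1,\mu)$.

Let $t$ be $e_j$ or $e_0-e_j$ with $j\in I_1\setminus\{0\}$. The restriction of $Yt$ to $I_1$ is $Y^1t\in\widetilde R(G_1)$. Its restriction to $I_2$ is

$$\sum_\ell\frac{(Y^1t)_{(o,\ell)}}{\lambda_\ell}\,w^2_\ell,$$

a non-negative combination of elements of $\widetilde R(G_2)$. Separability of $R$ gives $Yt\in\widetilde R(G)$. The case $j\in I_2$ is symmetric.

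Finally, $Z^i$ is a Schur complement of $Y^i$ padded with zeros. So if $Y^1$ and $Y^2$ are positive semidefinite, then so are $Z^1$, $Z^2$ and $Y$. □

A *semidefinite lift* of size $k$ expresses a set as a linear image of an affine section of the cone of positive semidefinite $k\times k$ matrices. Linear extended formulations are a special case. Lee, Raghavendra and Steurer [14, Theorem 1.1] proved that every semidefinite lift of

$$\mathrm{CORR}_n=\operatorname{conv}\{\,xx^T\mid x\in\{0,1\}^n\,\}$$

has size $2^{\Omega(n^{2/13})}$.

**Lemma 11.** *If $R(G)$ has semidefinite lifts of size polynomial in the number of objects, then $R$ is inexact.*

*Proof.* Take bits $1,\dots,n$. For each $i<j$, take new bits $u_{ij},v_{ij}$ and implement $y_i+y_j=y_{u_{ij}}+2y_{v_{ij}}$ by Lemma 3. The instance has $O(n^2)$ objects. Its satisfying labelings realize every 0/1 vector $(y_1,\dots,y_n)$ and always have $y_{v_{ij}}=y_iy_j$.

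If $R$ were exact, Lemma 8 would make $\mathrm{CORR}_n$ a linear image of $\{\mu\in R(G)\mid\langle g,\mu\rangle=0\}$. This would give a lift of polynomial size, a contradiction. □

**Theorem 12.** *For $|K|\ge3$, the conclusions of Theorems 6 and 7 hold for every fixed level of $\mathrm{SA}_r$, $\mathrm{Las}_d$, $\mathsf N^r(\Lambda)$ and $\mathsf N^r_+(\Lambda)$. They also hold for $R_{\mathcal H}$ whenever the 2-connected graphs in $\mathcal H$ have bounded treewidth, in particular for the cycle relaxation.*

*Proof.* Separability is Lemma 10. Each application of $\mathsf N$ or $\mathsf N_+$ enlarges a lift by a polynomial factor. Hence all the fixed levels have lifts of polynomial size and are inexact by Lemma 11.

If the graphs in $\mathcal H$ have treewidth less than $r$, then $\mathrm{SA}_r\subseteq R_{\mathcal H}$. This is the junction tree theorem [2]: consistent distributions on the bags of a tree decomposition extend to a joint distribution. Since $\mathrm{SA}_r$ is inexact, so is $R_{\mathcal H}$. □

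If $\mathcal H$ is finite, the $R_{\mathcal H}$-relaxation on a graph of bounded degree is itself a linear program of linear size. It is thus linear-time equivalent to general linear programming.

The output instance has to depend on the level, as the next statement shows.

**Proposition 13.** *Let $r\ge2$. Suppose that, on some instance, $\mathrm{SA}_r$ and $\mathrm{SA}_{r+1}$ have the same optimal value, and that their optimal sets have the same projection $S$ onto a set of unary pseudomarginals. Then every vertex of $S$ is a 0/1 vector.*

*Proof.* Let an optimal $\mu\in\mathrm{SA}_{r+1}(G)$ project to a vertex of $S$, and suppose that a retained coordinate $\mu_u(\ell)$ lies in $(0,1)$. Condition the witness of $\mu$ on $k_u=\ell$ and on $k_u\ne\ell$. This expresses $\mu$ as a proper convex combination of two points of $\mathrm{SA}_r(G)$. Both are optimal, because the optimal values coincide. Their projections lie in $S$ and differ in the coordinate $(u,\ell)$. This is impossible at a vertex. □

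### 5.4 Approximate Solutions

Semidefinite relaxations may have irrational optima and are normally solved only approximately. The reduction tolerates this.

**Theorem 14.** *In the setting of Theorem 6, there are constants $C,\alpha>0$ such that every $\mu\in R(G)$ with $\langle g,\mu\rangle\le\kappa\gamma+\delta$ violates each equation of the normal system by at most $C\delta^\alpha$. If $P=\emptyset$, the optimal value is at least $\kappa\gamma+2^{-O(N)}$.*

*Proof.* We use the Łojasiewicz inequality [13, Corollary 2.6.7]. If $f,f'$ are continuous semialgebraic functions on a compact semialgebraic set, and $f'$ vanishes wherever $f$ does, then $|f'|\le C|f|^\alpha$ for some $C,\alpha>0$.

Apply it to the $R$-relaxation of the coin, with $f$ the cost minus $\gamma$ and $f'=y_c-p$. Apply it also to the gadgets of Steps 1 and 2 on their local marginal polytopes, with $f$ the cost and $f'$ the residual of the implemented equation. There are finitely many types and the functions are bounded, so common constants exist.

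On $\mu$, the functions $f$ of all the parts are non-negative and sum to at most $\delta$. Hence each $f'$ is $O(\delta^\alpha)$. This bounds the violation of $y_i=1$ directly, and (10) gives $|D(y)|=O(\delta^\alpha)$. The last claim follows from Lemma 2, since $s=O(N)$. □

### 5.5 Reduction to Problems with Two Labels

With two labels and arbitrary pairwise costs, the relaxation over $\Lambda$ reduces to maximum flow [15]. Adding consistency on triangles already makes it as hard as linear programming. Write $R_\triangle$ for the cluster tightening defined by the triangle.

**Theorem 15.** *Let $|K|=2$, and allow arbitrary integer pairwise costs both in the output instance and in the definition of inexactness. Then the conclusions of Theorems 6 and 7 hold for every separable inexact tightening $R\subseteq R_\triangle$.*

*Proof.* Use $R_\triangle$ in place of $\Lambda$ in the definition of gadgets. Replace Add by a triangle on $u,v,w$ with cost $(B_u+B_v-B_w)^2$, where $B_u=[\![k_u=1]\!]$. This cost is a sum of unary and pairwise terms. On $R_\triangle$, the objective is the expectation of this square under a true distribution, so the gadget implements $y_u+y_v=y_w$.

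Lemma 3 uses only Add. In Lemma 4, the object with a fractional pseudomarginal already has the form (9) and serves as the root. Fix and Section 4.3 are unchanged. □

### 5.6 Reduction to Arbitrary Tightenings

Both separability and inexactness can be dropped if we accept a factor equal to the number of bits of accuracy. The construction is the usual binary adder.

**Theorem 16.** *Let $|K|\ge3$. From a normal system with $s$ variables and an integer $t\ge1$, one can construct in time $O(st)$ a Potts instance whose objective is non-negative on $\Lambda(G)$ and such that:*

1. *If the system has a solution, some labeling has cost zero.*
2. *Every point of $\Lambda(G)$ of cost zero yields, by a linear map, a point of $[0,1]^s$ that violates each equation by at most $1/(2^t-1)$.*

*Consequently, for every tightening $R$, deciding whether a polyhedron (6) is non-empty reduces in time $O(N^2)$ to the $R$-relaxation of the Potts problem.*

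*Proof.* Put $T=2^t-1$. Represent variable $j$ by bits $v_{j,0},\dots,v_{j,t-1}$, and put $\xi_j=\sum_l2^ly_{v_{j,l}}\in[0,T]$. For an equation $y_i=1$, fix all bits of $i$ to 1. For $y_i=y_j$, equate the corresponding bits by $\mathrm{Test}_{\{1\}}$. For $y_i+y_j=y_k$, take carry bits $c_0,\dots,c_t$, fix $c_t$ to 0, and implement

$$y_{v_{i,l}}+y_{v_{j,l}}+y_{c_l}=y_{v_{k,l}}+2y_{c_{l+1}},\qquad0\le l<t.$$

Summing with weights $2^l$ gives $\xi_i+\xi_j+y_{c_0}=\xi_k$. Thus $\xi/T$ has the second property.

If $y$ solves the system, write $\xi_j=\lfloor Ty_j\rfloor$ in binary. For each addition we have $\xi_k-\xi_i-\xi_j\in\{0,1\}$. Take this number as the initial carry. Ordinary binary addition then satisfies all the bit equations, which proves the first property.

Finally, apply Lemma 1 and take $t=2s+3$, so that $1/T<4^{-s-1}$. By Lemma 2 and (3), the optimal value over $R(G)$ is zero if and only if $P\ne\emptyset$. □

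## 6 Concluding Remarks

We have shown that the linear-time hardness found in [4] is shared by every separable inexact tightening of the Potts relaxation. Within the separable tightenings, the only ones not covered are those that solve the NP-hard labeling problem exactly.

Let us compare the constructions. In [3], [4], a number is represented by a pseudomarginal, and the linear equations are wired directly into the graph. This relies on the relaxation being unable to follow correlations around cycles. We keep the preprocessing and the reparameterized gadgets of [4], but the part of our instance that carries the linear system is satisfied by true labelings. The failure of the relaxation is confined to disjoint copies of one fixed instance, and the unknown number $p$ cancels in (10).

Two ingredients have precedents outside this line of work. Rodríguez-Heck, Stickler, Walter and Weltge [16] study all LP relaxations of the stable set problem that satisfy a few conditions, including compatibility with gluing at a vertex. They attach copies of a graph on which the relaxation is inexact in order to rule out persistency. The use of an arbitrary integrality gap instance as a gadget is also familiar from hardness of approximation [17]. The formula (12) is the standard junction tree product [2].

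Our constants depend on $R$, and Lemma 4 gives no bound on the size of a coin. Theorem 12 therefore concerns each fixed level, not levels that grow with the input. The reductions target the primal relaxations and do not produce planar graphs. It remains open whether the quadratic bound in Theorem 16 can be made linear. This would give every feasible linear system a certificate of feasibility, namely a labeling, that can be checked in linear time.

## References

[1] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, no. 5, pp. 616–639, 2002.

[2] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, vol. 1, no. 1–2, pp. 1–305, 2008.

[3] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 4, pp. 898–904, 2015.

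[4] D. Průša and T. Werner, "LP relaxation of the Potts labeling problem is as hard as any linear program," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 7, 2017.

[5] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," *SIAM J. Optim.*, vol. 29, no. 3, 2019.

[6] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," in *Proc. ICALP*, 2022. arXiv:2201.11587.

[7] D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss, "Tightening LP relaxations for MAP using message passing," in *Proc. UAI*, 2008.

[8] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, no. 3, pp. 411–430, 1990.

[9] L. Lovász and A. Schrijver, "Cones of matrices and set-functions and 0-1 optimization," *SIAM J. Optim.*, vol. 1, no. 2, pp. 166–190, 1991.

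[10] J. B. Lasserre, "An explicit exact SDP relaxation for nonlinear 0-1 programs," in *Proc. IPCO*, 2001, pp. 293–303.

[11] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, vol. 17, no. 3, pp. 806–821, 2006.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015. arXiv:1411.6317.

[15] E. Boros and P. L. Hammer, "Pseudo-Boolean optimization," *Discrete Appl. Math.*, vol. 123, no. 1–3, pp. 155–225, 2002.

[16] E. Rodríguez-Heck, K. Stickler, M. Walter, and S. Weltge, "Persistency of linear programming formulations for the stable set problem," preprint, 2019.

[17] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.
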